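# PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITHOUT UNIFORM CONVEXITY: A SINGLE-EXPONENTIAL EVALUATION BOUND FOR LIPSCHITZ MAPPINGS FROM THE UNIT BALL OF $L_\infty$ TO $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid gradient projection methods use 2-uniform convexity to control a Lipschitz cost mapping. We ask what can be done in $L_\infty$, where this assumption fails completely. For a pseudomonotone mapping from the unit ball of $L_\infty$ to $L_1$, with norm and Lipschitz constant at most one, we give a randomized method that finds an $\varepsilon$-solution with $\exp(O(\varepsilon^{-3}))$ expected evaluations. The bound does not depend on the dimension. If the mapping is monotone and $\nu$-Hölder on the ball of radius 9, adaptive gradient projection reaches Minty gap $O((\ln N)^{-\nu})$ in $N$ steps. In infinite dimensions and for $0<\nu<1$, this order is optimal among methods that evaluate the mapping in the unit ball. For $\nu=1$ it is optimal up to a factor $\ln\ln N$ if evaluations may have errors $(\ln N)^{-a}$, with $a\ge1$ fixed.

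**Keywords:** Gradient projection method, Lipschitz continuity, pseudomonotone mapping, oracle complexity, supremum norm.

## 1. Introduction

Throughout, $(\Omega,\mu)$ is a $\sigma$-finite measure space and $E=L_\infty(\mu)$ is the real space with norm $\|\cdot\|$ and closed unit ball $B$. For $f\in L_1(\mu)\subset E^*$ we write $\langle x,f\rangle=\int xf\,d\mu$. The basic example is $\mathbb R^d$ with $B=[-1,1]^d$.

Given a convex set $C\subset B$ and a mapping $F:C\to L_1$, the variational inequality asks for $x^*\in C$ with
$$\langle y-x^*,Fx^*\rangle\ge0\quad\forall y\in C.\tag{1.1}$$
We measure the error of $x\in C$ by its gap or its Minty gap,
$$\Gamma(x)=\sup_{y\in C}\langle x-y,Fx\rangle,\qquad \Gamma_M(x)=\sup_{y\in C}\langle x-y,Fy\rangle .$$

Recall that $F$ is *monotone* if $\langle x-y,Fx-Fy\rangle\ge0$ for all $x,y$, in which case $\Gamma_M\le\Gamma$. It is *pseudomonotone* if
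$$\langle x-y,Fy\rangle\ge0\ \Rightarrow\ \langle x-y,Fx\rangle\ge0 .$$
For $0<\nu\le1$ we use the normalized Hölder condition
$$\|Fx-Fy\|_1\le\|x-y\|^\nu.\tag{1.2}$$

In 2025, Thanh, An and Gam [1] extended Nakajo's method [2] to pseudomonotone Lipschitz mappings on 2-uniformly convex, uniformly smooth spaces. They also allow a fixed point constraint, which we omit. Their method is built on the step
$$y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nFx_n),\qquad \sup_n\lambda_n<\frac{c_1}{2L},$$
where $J$ is the duality mapping, $\Pi_C$ the generalized projection, $L$ the Lipschitz constant and $c_1$ the convexity constant. In their proof, $c_1$ absorbs the Lipschitz error, and pseudomonotonicity only compares an iterate with a solution. This suggests a question. *If pseudomonotonicity is used between other pairs of points too, can it replace the convexity of the norm, and at what cost?*

The supremum norm is a natural test case. A function that is 1-strongly convex for this norm oscillates by order at least $d$ on the cube, so the bound for Nemirovski's prox method [3] grows with the dimension. Sherman [4] overcame this obstacle for certain bilinear problems. For smooth convex minimization, the conditional gradient method has the dimension-free rate $O(1/N)$, which is nearly optimal [5].

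For general mappings, the bounds of [6] use smoothness with respect to a diagonal Euclidean norm. The method of [7] needs only a Minty solution, and its cost is polynomial in $d$. Methods in $\ell_p$ geometry are studied in [8]. We know of no published dimension-free bound in the supremum norm for general monotone Lipschitz mappings.

We prove such bounds for pseudomonotone mappings in Theorem 3.1 and, with a better rate and a larger domain of definition, for monotone mappings in Theorem 3.2. Theorem 3.3 shows that the latter rate has the exact order when $\nu<1$. Only evaluations of $F$ are counted.

The projection step is the AdaGrad step of [9]. The main new tool is the averaging inequality in Lemma 2.4. Its proof uses Stein's exchangeable pairs and a variant of the Fourier argument for metric cotype of Mendel and Naor [10]. Related restrictions on smooth or Lipschitz mappings in the supremum norm appear in [11–13].

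## 2. Preliminaries

Absolute values, signs, squares and maxima of functions are taken pointwise. We write $\mathbf E$ for expectation and $\mathbf P$ for probability.

**Lemma 2.1.** (See [9].) *Let $C\subset B$ be nonempty, convex and weak\* closed. Let $b,g_1,\dots,g_N\in L_1$ and $s_n=(\sum_{t\le n}g_t^2)^{1/2}$. Suppose that $x_1$ minimizes $\langle\cdot,b\rangle$ on $C$ and*
$$x_{n+1}\in\operatorname*{argmin}_{u\in C}\Big\{\langle u,b+g_n\rangle+\frac12\int s_n(u-x_n)^2d\mu\Big\}.\tag{2.1}$$
*Then $\sum_{n\le N}\langle x_n-u,b+g_n\rangle\le3\|s_N\|_1$ for all $u\in C$.*

**Proof.** The minimizers exist by weak\* compactness and lower semicontinuity. Put $|x|_n^2=\int s_nx^2d\mu$. Optimality in (2.1) gives
$$2\langle x_{n+1}-u,b+g_n\rangle\le|u-x_n|_n^2-|u-x_{n+1}|_n^2-|x_{n+1}-x_n|_n^2 .$$
With $s_0=0$ and $0/0=0$, we have $g_n^2/s_n\le2(s_n-s_{n-1})$. Hence
$$2\langle x_n-x_{n+1},g_n\rangle\le|x_{n+1}-x_n|_n^2+2\|s_n-s_{n-1}\|_1 .$$
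Add these inequalities and sum over $n$. Since $s_n$ increases and $\|u-x_n\|\le2$, the squared terms containing $u$ total at most $4\|s_N\|_1$. Finally, $\langle x_1-x_{N+1},b\rangle\le0$. ∎

**Lemma 2.2.** *Let $b_1,\dots,b_N\ge0$ and $2\le k\le\sqrt N$. If $t_1,\dots,t_k$ are independent and uniform on $\{1,\dots,N\}$, then*
$$\frac1N\Big(\sum_nb_n^2\Big)^{1/2}\le\frac2k\,\mathbf E\max_{i\le k}b_{t_i}.$$

**Proof.** Put $m=\max_{i\le k}b_{t_i}$ and $m'=\max_{i<k}b_{t_i}$. Then
$$\Big(\sum_n b_n^2\Big)^{1/2}\le\sum_n(b_n-m')_++\sqrt N\,m'.$$
The sum on the right has expectation $N\,\mathbf E(b_{t_k}-m')_+$. By symmetry this is at most $N\,\mathbf Em/k$, because at most one sampled value exceeds all the others. Now use $m'\le m$ and $k\le\sqrt N$. ∎

For $u\in[0,1]^k$, let $u^{i,s}$ denote $u$ with its $i$-th coordinate replaced by $s$.

**Lemma 2.3.** *Let $k\ge4$, and let $\Psi:[0,1]^k\to L_1$ satisfy $\|\Psi(u)-\Psi(u')\|_1\le H\max_i|u_i-u_i'|^\nu$. If $u$ is uniform on $[0,1]^k$, then*
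$$\frac1k\sum_i\mathbf E\|\Psi(u^{i,1})-\Psi(u)\|_1\le3Hk^{-\nu^2/4}.$$

**Proof.** Extend $\Psi$ to $(\mathbb R/2\mathbb Z)^k$, evenly in each variable. This preserves the Hölder bound. Define
$$f(u)(\omega,t)=1_{\{t<\Psi(u)(\omega)\}}-1_{\{t<0\}} .$$
Then $f$ takes values in $L_2(\Omega\times\mathbb R)$, and $\|f(u)-f(u')\|_2^2=\|\Psi(u)-\Psi(u')\|_1$.

Let $\hat f(l)$, $l\in\mathbb Z^k$, be its Fourier coefficients, and let $|l|_0$ count the nonzero entries of $l$. Take $u$ and $s$ uniform on the torus and the circle, and $\zeta$ uniform on $[-k^{-1/2},k^{-1/2}]^k$, all independent. Parseval's identity gives
$$\sum_i\mathbf E\|f(u^{i,s})-f(u)\|_2^2=2\sum_l|l|_0\|\hat f(l)\|_2^2,$$
$$\mathbf E\|f(u+\zeta)-f(u)\|_2^2=2\sum_l\Big(1-\prod_{i:\,l_i\ne0}\frac{\sin(\pi l_i/\sqrt k)}{\pi l_i/\sqrt k}\Big)\|\hat f(l)\|_2^2 .$$
We have $|\sin x/x|\le1-x^2/7$ for $0<|x|\le\pi/2$, and $|\sin x/x|\le2/\pi$ for larger $|x|$. So each factor has modulus at most $1-1/k$, and the bracket is at least $1-(1-1/k)^{|l|_0}\ge|l|_0/(2k)$. Therefore
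$$\frac1k\sum_i\mathbf E\|\Psi(u^{i,s})-\Psi(u)\|_1\le2Hk^{-\nu/2}.$$
By evenness, the same holds with $u$ and $s$ uniform on $[0,1]^k$ and $[0,1]$. Conditioning on $s\ge1-\delta$ bounds the average in the lemma by $H\delta^\nu+2Hk^{-\nu/2}/\delta$. Take $\delta=k^{-\nu/4}$. ∎

For an integer $T\ge2$, let $\mathcal L_T$ be the law on $[0,1]$ with density proportional to $2^{-Tz}$. Comparison with the exponential law gives
$$\mathbf Ez\le2/T,\qquad\mathbf Ez^3\le19/T^3.\tag{2.2}$$
The density is at least $2^{-T}$, so the quantile function $Q$ is $2^T$-Lipschitz. Also $Q(1)=1$.

**Lemma 2.4.** *Let $T\ge2$ and $k\ge2^{8T/\nu^2}$ be integers. Let $y_1,\dots,y_k\in B$ have mean $\bar y$, and let $v_1,\dots,v_k\in8B$ have disjoint supports. Put $w(z)=\bar y+\sum_iz_iv_i$. Suppose that $F$ satisfies (1.2) and $\|Fx\|_1\le9$ on $w([0,1]^k)$. Let $z_1,\dots,z_k$ be independent with law $\mathcal L_T$, and put $w=w(z)$, $w_i=w(z^{i,1})$. Then*
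$$\frac1k\sum_i\mathbf E\|Fw_i-Fw\|_1\le24\cdot2^{-T},\tag{2.3}$$
$$\frac1k\sum_i\mathbf E\langle w_i-y_i,Fw_i\rangle\le800\,T^{-\nu}.\tag{2.4}$$

**Proof.** For (2.3), apply Lemma 2.3 to $\Psi(u)=Fw(Q(u_1),\dots,Q(u_k))$ with $H=2^{T+3}$.

Next, we have $\|w_i-y_i\|\le10$ and
$$\frac1k\sum_i(w_i-y_i)=\sum_iz_iv_i+\frac1k\sum_i(1-z_i)v_i .$$
The last term has norm at most $8/k$. By (2.3), the left side of (2.4) is therefore at most
$$\mathbf E\Big\langle\sum_iz_iv_i,Fw\Big\rangle+240\cdot2^{-T}+\frac{72}k.\tag{2.5}$$

Put $h=1/T$. Independently for each $i$, let $z_i'=z_i-h$ with probability $1/2$, let $z_i'=z_i+h$ with probability $1/4$, and let $z_i'=z_i$ otherwise. A move that would leave $[0,1]$ is cancelled. The density halves over a distance $h$, so $(z,z')$ and $(z',z)$ have the same law. Define
$$\varphi(t)=2\sum_{j\ge0,\ t+jh\le1}2^{-j}(t+jh)\in[0,4]\qquad(t\ge0),$$
$$V=\sum_i\operatorname{sign}(z_i-z_i')\,\varphi(\max\{z_i,z_i'\})\,v_i .$$
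The vector $V$ has norm at most 32 and changes sign when $z$ and $z'$ are exchanged. Hence
$$\mathbf E\langle V,Fw\rangle=\tfrac12\mathbf E\langle V,Fw(z)-Fw(z')\rangle\le128h^\nu .$$

If $z_i\ge h$, the coefficient of $v_i$ in $\mathbf E[V\mid z]$ is $\frac12\varphi(z_i)-\frac14\varphi(z_i+h)=z_i$. If $z_i<h$, it is $-\frac14\varphi(z_i+h)\in[-3h,0]$. Thus $\|\mathbf E[V\mid z]-\sum_i z_iv_i\|\le32h$. The first term of (2.5) is therefore at most $128h^\nu+288h$, and (2.4) follows. ∎

## 3. Main results

We begin with the pseudomonotone problem, under the following conditions.

**(A1)** $C=B$, and $F:B\to L_1$ is pseudomonotone.

**(A2)** $F$ is 1-Lipschitz and $\|Fx\|_1\le1$ on $B$.

An $L$-Lipschitz mapping satisfies (A2) after division by $L+\|F(0)\|_1$. Since $\Gamma(x)=\langle x,Fx\rangle+\|Fx\|_1$, one evaluation determines the gap.

For $0<\varepsilon<1$ and a sufficiently large absolute constant $K_0$, put
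$$\eta=\frac{\varepsilon^2}{256},\quad T=\lceil K_0\varepsilon^{-3}\rceil,\quad k=2^{8T},\quad N=k^6,\quad B'=\Big(1-\frac\varepsilon2\Big)B .$$
The method removes the unusually large part of each value of $F$ before projecting. If this yields no solution, it uses the removed parts to build one.

**Algorithm 3.1.**

*Step 1.* Set $x_1=0$. For $n=1,\dots,N$, return $x_n$ if $\Gamma(x_n)\le\varepsilon$. Otherwise compute
$$\begin{cases}u_n=-(1-\varepsilon/2)\operatorname{sign}Fx_n,\\ y_n=x_n+\frac{\varepsilon}{16}(u_n-x_n),\qquad f_n=Fy_n,\\ A_n=\big\{|f_n|>\frac{k^2}N\sum_{t\le n}|f_t|\big\},\qquad g_n=f_n1_{\Omega\setminus A_n},\end{cases}$$
and obtain $x_{n+1}$ from (2.1) on the set $B'$, with $b=0$.

*Step 2.* Let $\pi_n(u)$, $n\le N$, be probability weights proportional to $(\langle u-x_n,g_n\rangle+\eta)_+$. Choose $u^*$ with $u^*=\sum_n\pi_n(u^*)y_n$. This step does not evaluate $F$.

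*Step 3.* Draw $t_1,\dots,t_k$ from $\pi(u^*)$ and $z_1,\dots,z_k$ from $\mathcal L_T$, all independently. Put
$$\bar y=\frac1k\sum_iy_{t_i},\qquad D_i=A_{t_i}\setminus\bigcup_{l\ne i,\ t_l\ge t_i}A_{t_l},$$
$$v_i=(x_{t_i}-\bar y)1_{D_i},\qquad w=\bar y+\sum_iz_iv_i .$$
Return $w$ if $\Gamma(w)\le\varepsilon$. Otherwise repeat Step 3.

**Theorem 3.1.** *Under (A1)–(A2), Algorithm 3.1 is well defined and almost surely returns $x\in B$ with $\Gamma(x)\le\varepsilon$. Each execution of Step 3 succeeds with probability at least $1/2$. The expected number of evaluations is at most $2N+2\le\exp(K\varepsilon^{-3})$, where $K$ is an absolute constant.*

**Proof.** We may assume that Step 1 returns no point. Then $\langle x_n-u_n,Fx_n\rangle>\varepsilon/2$ for every $n$. Since $\|y_n-x_n\|\le\varepsilon/8$, we get $\langle x_n-u_n,f_n\rangle\ge\varepsilon/4$, and so
$$\langle x_n-y_n,f_n\rangle\ge4\eta.\tag{3.1}$$

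First, we justify Step 2. Each $|g_n|$ is bounded by $\frac{k^2}N\sum_{t\le N}|f_t|$, a function of $L_1$ norm at most $k^2$. Thus $\|s_N\|_1\le k^2\sqrt N$, and Lemma 2.1 gives
$$\frac1N\sum_n\langle x_n-u,g_n\rangle\le\frac3k\le\frac\eta2\quad\forall u\in B'.$$
The unnormalized weights therefore have sum at least $N\eta/2$, and each is at most 3. So $\pi_n$ is continuous on $B'$, and
$$\pi_n(u)\le\frac6{\eta N}.\tag{3.2}$$
Brouwer's theorem on the convex hull of $y_1,\dots,y_N$ provides $u^*$.

Next, consider one execution of Step 3. The sets $D_i$ are disjoint, and $w(z)\in B'$ for all $z\in[0,1]^k$. Hence Lemma 2.4 applies, conditionally on $t_1,\dots,t_k$, to the points $y_{t_i}$ with $\nu=1$.

Fix $i$, and let $w_i$ be as in that lemma. On $D_i$ we have $w_i=x_{t_i}$. Also $\langle u^*-x_{t_i},g_{t_i}\rangle>-\eta$, since $t_i$ has positive weight. Split $f_{t_i}$ over the sets $D_i$, $A_{t_i}\setminus D_i$ and $\Omega\setminus A_{t_i}$. Together with (3.1), this gives
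$$\langle w_i-y_{t_i},f_{t_i}\rangle\ge3\eta-X_i-Y_i,\tag{3.3}$$
where
$$X_i=2\|f_{t_i}1_{A_{t_i}\setminus D_i}\|_1+|\langle\bar y-u^*,g_{t_i}\rangle|,\qquad Y_i=\sum_{l\ne i}z_l|\langle v_l,g_{t_i}\rangle| .$$

We now estimate these errors. By the definition of $A_n$, we have $\sum_{t\le n}\|f_t1_{A_n}\|_1\le N/k^2$. Using (3.2),
$$\mathbf E\|f_{t_i}1_{A_{t_i}\setminus D_i}\|_1\le k\,\frac{36}{\eta^2N^2}\sum_n\sum_{t\le n}\|f_t1_{A_n}\|_1\le\frac{36}{\eta^2k}.$$
Given $t_i$, the variables $\langle y_{t_l}-u^*,g_{t_i}\rangle$, $l\ne i$, are independent and bounded by 2 in modulus. They have mean zero by the choice of $u^*$. Hence
$$\mathbf E|\langle\bar y-u^*,g_{t_i}\rangle|\le\frac2k+\frac2{\sqrt k},$$
and so $\mathbf EX_i\le76\eta^{-2}k^{-1/2}$.

The coefficients of the $z_l$ in $Y_i$ are independent of $z$ and have sum at most 2. Jensen's inequality and (2.2) give $\mathbf EY_i^3\le152T^{-3}$. Since $\sqrt k\ge T^3$, Markov's inequality yields
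$$\mathbf P(X_i>\eta\ \text{ or }\ Y_i>\eta)\le228(\eta T)^{-3}.\tag{3.4}$$

Finally, we use pseudomonotonicity. Suppose that $X_i,Y_i\le\eta$. Put $r=\eta/4$ and $y'=y_{t_i}+r\operatorname{sign}Fw_i$. Then $y'\in B$, because $y_{t_i}\in B'$. By (3.3) and (A2),
$$\langle w_i-y',Fy'\rangle\ge\eta-3r>0 .$$
Therefore $\langle w_i-y',Fw_i\rangle\ge0$, which means that
$$r\|Fw_i\|_1\le\langle w_i-y_{t_i},Fw_i\rangle .$$
On the event in (3.4), the left side exceeds the right side by at most 3. Average over $i$ and apply (2.3), (2.4) and (3.4) to obtain
$$\mathbf E\|Fw\|_1\le24\cdot2^{-T}+\frac4\eta\Big(\frac{800}T+\frac{684}{(\eta T)^3}\Big).$$
The right side is $O(\varepsilon/K_0)$, so it is at most $\varepsilon/4$ for large $K_0$. Since $\Gamma(w)\le2\|Fw\|_1$, we conclude that $\mathbf P(\Gamma(w)\le\varepsilon)\ge1/2$. Step 1 uses at most $2N$ evaluations, and each execution of Step 3 uses one. ∎

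**Remark 3.1.** The proof uses only the implication $\langle x-y,Fy\rangle>0\Rightarrow\langle x-y,Fx\rangle\ge0$. Theorem 3.1 therefore holds for quasimonotone mappings as well.

For monotone mappings defined on a larger ball, sampling is needed only in the proof, and the feasible set can be more general. We assume the following.

**(A3)** $C\subset B$ is nonempty, convex and weak\* closed.

**(A4)** $F:9B\to L_1$ is monotone and satisfies (1.2).

We also allow each evaluation to return any value $\tilde Fx$ with $\|\tilde Fx-Fx\|_1\le\theta$, where $0\le\theta\le1/2$. Exact evaluation is the case $\theta=0$.

**Algorithm 3.2.** Put $b=\tilde F(0)$, and let $x_1$ minimize $\langle\cdot,b\rangle$ on $C$. Run (2.1) with $g_n=\tilde Fx_n-b$ for $n=1,\dots,N$. Return $\bar x=\frac1N\sum_{n\le N}x_n$.

**Theorem 3.2.** *Under (A3)–(A4), for every $N\ge2$,*
$$\Gamma_M(\bar x)\le K_\nu(\ln N)^{-\nu}+62\,\theta,$$
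*where $K_\nu$ depends only on $\nu\in(0,1]$.*

**Proof.** Put $\sigma=\|s_N\|_1/N$ and $F_0=F-F(0)$. Then $\|g_n-F_0x_n\|_1\le2\theta$ and $\|g_n\|_1\le3$. Lemma 2.1 and monotonicity give
$$\Gamma_M(\bar x)\le3\sigma+2\theta.\tag{3.5}$$
Taking $u=\bar x$ in the same lemma gives
$$\frac1N\sum_n\langle x_n-\bar x,g_n\rangle\le3\sigma.\tag{3.6}$$

Let $k=\lfloor\sqrt N\rfloor$ and $T=\lfloor\frac{\nu^2}8\log_2k\rfloor$. Since $\sigma\le3$, we may enlarge $K_\nu$ and assume $T\ge2$. Draw $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,N\}$. Partition $\Omega$ into measurable sets $D_i$ such that $|g_{t_i}|=\max_l|g_{t_l}|$ on $D_i$. We apply Lemma 2.4 to $F_0$ with
$$y_i=x_{t_i},\qquad v_i=8\cdot1_{D_i}\operatorname{sign}g_{t_i}.$$
By monotonicity,
$$\langle\bar y-y_i,g_{t_i}\rangle+8\|g_{t_i}1_{D_i}\|_1+\sum_{l\ne i}z_l\langle v_l,g_{t_i}\rangle=\langle w_i-y_i,g_{t_i}\rangle\le\langle w_i-y_i,F_0w_i\rangle+20\theta .$$

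Average over $i$ and take expectations. The first term on the left becomes $-\frac{k-1}k$ times the left side of (3.6), so it is at least $-3\sigma$. The second becomes $\frac8k\mathbf E\|\max_i|g_{t_i}|\|_1$, which is at least $4\sigma$ by Lemma 2.2 applied pointwise. The third is at least $-48/T$ by (2.2). Hence (2.4) gives
$$\sigma\le848\,T^{-\nu}+20\theta,$$
and the theorem follows from (3.5). ∎

We now examine sharpness. An *$N$-evaluation method* chooses $N$ points of $B$ adaptively, possibly at random, receives the values of $F$ there, and outputs $\hat x\in B$. The proof below follows the usual scheme of revealing one hidden direction per evaluation (see [5,14]).

**Theorem 3.3.** *Let $N\ge2$ and $C=B$. Let $E$ have infinite dimension, or finite dimension large enough in terms of $N$. For every $N$-evaluation method there is a monotone $F:E\to L_1$, satisfying (1.2) and $\|Fx\|_1\le1$, for which the following holds with probability at least $3/4$.*

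*(a) If $0<\nu<1$ and the evaluations are exact, then $\Gamma_M(\hat x)\ge c_\nu(\ln N)^{-\nu}$.*

*(b) If $\nu=1$, then for suitable evaluation errors of norm at most $\theta\in[0,1/2]$,*
$$\Gamma_M(\hat x)\ge\frac c{\ln N\cdot\ln\min\{N,1/\theta\}} .$$
*Here $c>0$ is absolute, $c_\nu>0$ depends only on $\nu$, and $1/0=\infty$.*

**Proof.** Put $n=N+1$, $\lambda=\max\{\theta,1/n\}$ and $\Lambda=\ln(2n^2)$, with $\theta=0$ in case (a). Define $\beta$ on $[0,1]$ by $\beta(0)=0$ and $\beta'(s)=\ln\frac{s+n^{-2}}2$. Then
$$-\Lambda\le\beta'(s)\le0,\qquad-\Lambda s\le\beta(s)\le s\beta'(s)\le0.\tag{3.7}$$
For $a$ in the probability simplex $\Delta\subset\mathbb R^n$, put $m_i(a)=\sum_{j\ge i}a_j$ and
$$G_i(a)=(m_i(a)+\lambda)\beta'(a_i)+\sum_{j\le i}\big(\Lambda a_j-\beta(a_j)\big)+\frac{2\Lambda i}n .$$
By (3.7), $|G_i(a)-G_j(a)|\le6\Lambda$. When we differentiate, the terms containing $\beta'$ cancel in the quadratic form. Since $\sum_{j\le i}h_ih_j\ge0$ (summed over all such pairs), we get
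$$\langle h,G'(a)h\rangle\ge\sum_i\frac{m_i(a)+\lambda}{a_i+n^{-2}}\,h_i^2.\tag{3.8}$$

Thus $G$ is continuous and strictly monotone. For each $\xi\in\mathbb R^n$, the variational inequality for $G-\xi$ on $\Delta$ has a unique solution $a=P\xi$. It is characterized by the property that $a_i>0$ only at indices minimizing $G_i(a)-\xi_i$. For $a=P\xi$ and $a'=P\xi'$ we have
$$\langle a-a',\xi-\xi'\rangle\ge\langle a-a',G(a)-G(a')\rangle,\tag{3.9}$$
so $P$ is monotone.

First, we estimate the continuity of $P$. For $p\in\Delta$ and $\tau>0$, the inequality $1-1/x\le\ln x$ gives
$$\sum_i\frac{p_i}{m_i(p)+\tau}\le\ln(1+1/\tau).\tag{3.10}$$
Also $\sum_in^{-2}/\lambda\le1$. Let $h=a-a'$ and $\rho=\|h\|_1>0$. Apply the Cauchy–Schwarz inequality in (3.8), integrate along $[a',a]$, and use (3.9). This gives
$$\rho\le\ell\,\|\xi-\xi'\|_\infty,\qquad\ell=1+\ln(1+1/\lambda).\tag{3.11}$$

For $p$ in the middle half of $[a',a]$ we have $|h_i|\le4p_i$. The indices with $m_i(p)\le\rho/8$ form a final segment, so they contribute at most $\rho/2$ to $\|h\|_1$. At the other indices, $m_i(p)+\lambda\ge\frac12(m_i(p)+\rho/8)$. Repeat the argument on those indices and on this half of the segment, with $\tau=\rho/8$ in (3.10). We obtain
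$$\rho\le8\big(1+2\ln(1+8/\rho)\big)\|\xi-\xi'\|_\infty .$$
Since $\rho\le2$, it follows that $\rho\le H\|\xi-\xi'\|_\infty^\nu$ for $\nu<1$, where $H\ge1$ depends only on $\nu$. For $\nu=1$ we take $H=\ell$.

Next, we show that for $t<n$,
$$\max_{i\ge t}|\xi_i|\le\frac1{2n}\quad\Rightarrow\quad m_{t+1}(P\xi)\le\lambda-\frac1n.\tag{3.12}$$
Let $s$ be the last index in the support of $a=P\xi$. There is nothing to prove if $s\le t$. If $s>t$, then (3.7) gives
$$\frac\Lambda n\ge\xi_s-\xi_t\ge G_s(a)-G_t(a)\ge-\lambda\Lambda+\Lambda m_{t+1}(a)+\frac{2\Lambda}n,$$
which proves (3.12).

Now choose disjoint sets $\Omega_{ij}$ of finite positive measure and independent random signs $\epsilon_{ij}$, for $i\le n$ and $j\le q$. Put
$$\psi_i=\frac1q\sum_j\epsilon_{ij}\frac{1_{\Omega_{ij}}}{\mu(\Omega_{ij})},\qquad Ux=12\Lambda\big(\langle x,\psi_i\rangle\big)_{i\le n},$$
$$Fx=\kappa\sum_i(PUx)_i\psi_i,\qquad\kappa=H^{-1}(12\Lambda)^{-\nu}.$$
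Then $F$ is monotone, satisfies (1.2), and has $\|Fx\|_1=\kappa\le1$.

Let $R_t$ set all coordinates after the $t$-th to zero. Consider the simulated run in which the $t$-th query $x_t$ is answered by
$$\kappa\sum_{i\le t}(PR_tUx_t)_i\psi_i,$$
and denote its output by $x_n$. This answer involves only $\psi_1,\dots,\psi_t$. Hence $x_t$ is independent of $\psi_i$ for $i\ge t$, and $\mathbf E\langle x_t,\psi_i\rangle^2\le1/q$. For $q$ large in terms of $n$, with probability at least $3/4$,
$$|(Ux_t)_i|\le\frac1{2n\ell}\quad\text{for all }t\le i\le n.\tag{3.13}$$
Fix signs for which (3.13) has probability at least $3/4$ over the randomness of the method.

On this event, (3.12) applies to both $Ux_t$ and $R_tUx_t$. If $\lambda=1/n$, their images under $P$ solve the same variational inequality on the face of $\Delta$ spanned by the first $t$ vertices. The simulated answer is then exact. If $\lambda=\theta>1/n$, then (3.11) and (3.12) bound its error by $\frac1{2n}+\lambda-\frac1n\le\theta$. Let the actual evaluation return the simulated answer whenever that answer is within $\theta$ of $Fx_t$, and $Fx_t$ otherwise. On the event (3.13), the two runs coincide.

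Finally, let $e_n$ be the last vertex of $\Delta$. Since $U(B)=[-12\Lambda,12\Lambda]^n$, some $y\in B$ satisfies
$$(Uy)_i=G_i(e_n)-G_n(e_n)-6\Lambda\quad(i\le n).$$
Then $PUy=e_n$, so $Fy=\kappa\psi_n$, and $\langle y,\psi_n\rangle=-1/2$. On the event (3.13),
$$\Gamma_M(\hat x)\ge\langle\hat x-y,Fy\rangle\ge\kappa/4 .$$
Substituting the two values of $H$ proves (a) and (b). ∎

## 4. Conclusions

For Lipschitz pseudomonotone mappings from the unit ball of $L_\infty$ to $L_1$, uniform convexity is not needed to find approximate solutions. Under (A1)–(A2), $\exp(O(\varepsilon^{-3}))$ evaluations suffice in every dimension. In infinite dimensions, Theorem 3.3(b) shows that $\exp(c\,\varepsilon^{-1/2})$ are necessary for small $\varepsilon$.

Under (A4), with $C=B$, $0<\nu<1$ and $E$ infinite-dimensional, the best Minty gap after $N$ exact evaluations in $B$ has order exactly $(\ln N)^{-\nu}$. Algorithm 3.2 attains it without knowing $\nu$. For $\nu=1$ and errors $(\ln N)^{-a}$, with $a\ge1$ fixed, the same algorithm is optimal up to a factor $O(\ln\ln N)$.

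For Lipschitz mappings with exact evaluations, two exponents remain undetermined. The optimal monotone rate lies between $(\ln N)^{-2}$ and $(\ln N)^{-1}$, and the optimal power of $1/\varepsilon$ in Theorem 3.1 lies between $1/2$ and $3$.
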